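# THE PRICE OF NESTED COMPONENTS IN THREE-MODE PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

Least squares solutions of Tucker's three-mode model are not nested. We determine how much fit must be given up, in the worst case, to make them so. Every real three-mode matrix has one ordered orthonormal basis per mode with the following property, for all numbers of components at once. If the least squares solution accounts for a proportion $\alpha$ of the sum of squares, the leading basis vectors account for at least a constant times $\alpha^{5/2}$. They also account for at least a constant times $\alpha(\log\log d/\log d)^6$, where $d\ge3$ bounds the sizes of the modes. Each bound is best possible apart from its absolute constant. The result is an existence theorem: the construction starts from globally optimal solutions.

Key words: three-mode principal component analysis, Tucker3 model, nestedness, number of components, higher-order singular value decomposition, plank theorem.

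## 1. Least Squares Solutions and Nested Solutions

In two-mode principal component analysis a single analysis serves for every number of components, because the first $s$ components are the best $s$ components [Eckart & Young, 1936]. For the three-mode model of Tucker [1966] one has to choose. Tucker's own method, later studied as the higher-order singular value decomposition [De Lathauwer, De Moor & Vandewalle, 2000], orders the components of each mode once and for all, but it is not a least squares method. The least squares solutions sought by the TUCKALS3 algorithm of Kroonenberg & de Leeuw [1980] are not nested. In their Section 10 those authors observe that the components of one mode depend on how many are retained in the others. They note that this obscures the importance of the separate components, and they leave the difficulty open.

Later procedures for choosing the numbers of components compare many separate analyses [Timmerman & Kiers, 2000; Ceulemans & Kiers, 2006], or approximate all fit values from one analysis by Tucker's method [Kiers & der Kinderen, 2003]. The residual sum of squares of that method is at most three times the minimum [De Lathauwer et al., 2000], and the factor three cannot be lowered [Fahrbach & Ghadiri, 2025]. If the least squares solution accounts for a proportion $\alpha$, this promises a proportion $3\alpha-2$, which is nothing when $\alpha\le2/3$. Exact analogues of the singular value decomposition are available only for special arrays [Vannieuwenhoven, Nicaise, Vandebril & Meerbergen, 2014; Ribot, 2026].

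We ask instead how much the *best* nested solution accounts for. In combinatorial maximization with one growing budget, nestedness often costs only a constant factor [Bernstein, Disser, Groß & Himburg, 2022]. From that subject we borrow the device of concatenating solutions of geometrically increasing size. Here three budgets grow independently, and a constant factor turns out to be impossible. We know of no earlier determination of what is possible.

## 2. The Description of the Problem

Let $Z$ be a real $l\times m\times n$ three-mode matrix with euclidean norm $\|Z\|=1$, regarded as a vector in $R^l\otimes R^m\otimes R^n$. The *fit* of three subspaces, one for each mode, is
$$\|(P_1\otimes P_2\otimes P_3)Z\|^2, \tag{1}$$
where the $P_i$ are the orthogonal projectors on them. Let $\hat p(s,t,u)$ be the largest fit of subspaces of dimensions at most $s$, $t$, and $u$. Then $1-\hat p(s,t,u)$ is the least squares loss of the Tucker3 model.

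A *nested solution* consists of orthogonal matrices $G$, $H$, and $E$ of orders $l$, $m$, and $n$. We write $p(s,t,u)$ for the fit of the spans of their first $s$, $t$, and $u$ columns. This is the sum of squares in the leading $s\times t\times u$ corner of the complete core matrix $(c_{ijk})$.

Exact nestedness, $p=\hat p$, is exceptional. If it holds, then for all $s$, $t$, and $u$ the first $s$ coordinate vectors span an invariant subspace of $\sum_{j\le t,k\le u}c_{\cdot jk}c_{\cdot jk}'$. These matrices are therefore diagonal. Taking differences in $t$ and $u$, we see that each vector $c_{\cdot jk}$ has at most one nonzero element. The same holds in the other two directions.

Tucker's method can miss entirely. Let $z_{122}=z_{212}=z_{221}=3^{-1/2}$, and let the other elements of a $2\times2\times2$ matrix be zero. The method takes the second coordinate vector as first component in each mode. Hence $p(1,1,1)=0$, whereas $\hat p(1,1,1)\ge1/3$.

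Throughout, $\gamma$ and $\Gamma$ denote small and large positive absolute constants, which may change from line to line. We put
$$d=\max(l,m,n,3),\qquad L=\log d/\log\log d .$$
The set $N$ of natural numbers includes zero. Integer vectors are compared coordinatewise, and $|q|$ is the sum of the absolute values of the coordinates of $q$.

**Lemma 1.**

(a.) Enlarging a subspace does not decrease the fit. If $A_1,A_2,A_3$ have spectral norm at most one, then $\|(A_1\otimes A_2\otimes A_3)Z\|^2$ is at most the fit of their row spaces.

(b.) Let one of three subspaces have dimension at most $s$, and let $\xi>0$. It can be shrunk to dimension at most $\lceil\xi\rceil$ while retaining at least the fraction $\min(1,\xi/s)$ of the fit.

(c.) The ratio $\hat p(s,t,u)/(stu)$ is nonincreasing in each argument, and $\hat p(1,t,u)=\hat p(1,v,v)$ with $v=\min(t,u)$.

All lemmas are proved in the Appendix.

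## 3. The Existence of a Good Nested Solution

**Theorem 1.** Every real $Z$ with $\|Z\|=1$ has a nested solution such that, for all $s\le l$, $t\le m$, and $u\le n$,
$$p(s,t,u)\ge\gamma\,\hat p(s,t,u)^{5/2} \tag{2}$$
and
$$p(s,t,u)\ge\gamma\,L^{-6}\,\hat p(s,t,u). \tag{3}$$

Bound (2) does not involve the size of the data. Bound (3) does not involve how well the model fits. The next theorem shows that neither can be improved except in its constant.

**Theorem 2.**

(a.) For every $0<\alpha\le1$ there is a $Z$ of norm one, with size depending on $\alpha$, such that every nested solution has a triple $(s,t,u)$ with
$$\hat p(s,t,u)\ge\alpha\quad\text{and}\quad p(s,t,u)\le\Gamma\alpha^{5/2}.$$

(b.) For every $d\ge3$ there is a $d\times d\times d$ matrix $Z$ of norm one such that every nested solution has a triple $(s,t,u)$ with
$$p(s,t,u)\le\Gamma L^{-6}\,\hat p(s,t,u).$$

Sections 4 through 8 prove Theorem 1. Section 9 gives the examples for Theorem 2.

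## 4. Towards a Construction

We first allow ourselves a constant factor too many components. A *target* is a vector $\tau\in\{0,\ldots,\lfloor\log_2d\rfloor\}^3$, and we put
$$\alpha_\tau=\hat p(2^{\tau_1},2^{\tau_2},2^{\tau_3}).$$
A *schedule* consists of an increasing sequence of subspaces $U^i_0\subseteq U^i_1\subseteq\cdots$ in each mode $i$, with
$$\dim U^i_a\le\Gamma 2^a. \tag{4}$$
Its fit at $\tau$ is the fit of $U^1_{\tau_1},U^2_{\tau_2},U^3_{\tau_3}$.

A bounded number of schedules can be combined by adding corresponding subspaces. The result is a schedule which fits at least as well as each of them. We may therefore treat different kinds of targets separately.

The surplus factor in (4) is harmless when $s$, $t$, and $u$ are all large. When one of them is small, we shall rely on the first component of that mode alone.

## 5. The Choice of the First Components

The first component of a mode has to serve for all numbers of components in the other two. To find it we use the plank theorem of Ball [1991], in the following form.

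> If $w_1,\ldots,w_r$ are vectors in a euclidean space, and $\omega_1,\ldots,\omega_r$ are nonnegative with sum at most one, then some unit vector $g$ satisfies $|g'w_i|\ge\omega_i\|w_i\|$ for all $i$.

Let $Z_i$ be the horizontal planes of $Z$, and put $Z(g)=\sum_ig_iZ_i$. Let $\kappa_v(g)$ be the sum of the $v$ largest squared singular values of $Z(g)$. Its maximum over unit vectors is $A_v=\hat p(1,v,v)$.

**Lemma 2.** There are unit vectors $g$, $h$, and $e$ in the three modes such that, for all $v\ge1$,
$$\kappa_v(g)\ge\gamma A_v\max\{A_v^{1/10},(\log d)^{-2}\}, \tag{5}$$
the corresponding inequalities hold for $h$ and $e$, and
$$(h'Z(g)e)^2\ge\hat p(1,1,1)/64. \tag{6}$$

## 6. A Schedule for the Power Bound

**Proposition 1.** There is a schedule whose fit is at least $\gamma\alpha_\tau^{5/2}$ at every target with
$$2^{\min_i\tau_i}\ge\alpha_\tau^{-5/4}. \tag{7}$$

The proof has two ingredients. The first shows that essentially different solutions account for a bounded total sum of squares. The second divides the available dimensions among them.

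### Peaks and Shares

A *mask* is a Kronecker product of three orthogonal projectors. Fix a set $J$ of modes. For a mask $W$ and $r\in N^J$, let $\Phi_W(r)$ be the maximum of $\|\Pi WZ\|^2$ over the masks $\Pi$ whose $i$th factor has rank at most $2^{r_i}$ for $i\in J$ and is the identity for $i\notin J$. We call $q\in N^J$ a *peak* of $W$ if
$$\Phi_W(r)\le2^{-\epsilon|q-r|}\,\Phi_W(q)\quad\text{for all }r\le q,\qquad\text{where }\epsilon=1/32 .$$

**Lemma 3.** Let $q$ range over a finite subset of $N^J$, and let each $q$ be a peak of some mask $W_q$. Then $\sum_q\Phi_{W_q}(q)\le\Gamma$.

**Lemma 4.** Let a finite set of distinct integer triples $(a,b,\nu)$ satisfy $\sum2^{-\nu}\le V$. Then each triple can be given positive numbers $x$ and $y$ with $xy\ge2^{-\nu}/(12V)$, in such a way that the $x$'s with any given $a$ sum to at most one, as do the $y$'s with any given $b$.

### The Types of the Targets

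In the rest of this section we consider only targets satisfying (7), and we write $\alpha$ for $\alpha_\tau$.

Let $T^i_a$ project on the first $2^a$ components of mode $i$ given by Tucker's method, or on all of them if there are fewer. These are the leading eigenvectors of the cross-product matrix of that mode. The ranges of the $T^i_a$ form a schedule, which we include in ours.

For a target $\tau$ and a set $J\subseteq\{1,2,3\}$, consider the mask with factor $I-T^i_{\tau_i}$ for $i\in J$ and factor $T^i_{\tau_i}$ for $i\notin J$. These eight masks sum to the identity. Apply the optimal projectors for $\tau$ to the eight corresponding parts of $Z$. By the triangle inequality, one of the masks, say $W$ with set $J$, satisfies
$$\Phi_W(\tau_J)\ge\alpha/64, \tag{8}$$
where $\tau_J$ is the restriction of $\tau$ to $J$. Fix such a choice for each target, and call $J$ its *type*. By Lemma 1(a.) we have, for every $r\in N^J$:

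(9) There are three subspaces with fit at least $\Phi_W(r)$, the $i$th of which has dimension at most $2^{r_i}$ if $i\in J$ and is the range of $T^i_{\tau_i}$ if $i\notin J$.

We treat each type separately. If $J$ is empty, Tucker's components already give fit at least $\alpha/64$.

### Types with One Mode

By symmetry let $J=\{1\}$, and write $\tau=(a,b,c)$. Define $\nu\in N$ by $2^{-\nu}\le\alpha<2^{1-\nu}$. By (7), $\nu\le1+4a/5$.

The function $\pi(b)=\|(I\otimes T^2_b\otimes I)Z\|^2$ is nondecreasing, with values in $[0,1]$. Let $b^*$ be the smallest natural number with
$$\lfloor2^{\nu+8}\pi(b^*)\rfloor=\lfloor2^{\nu+8}\pi(b)\rfloor .$$
For given $\nu$ there are at most $2^{\nu+9}$ possible values of $b^*$. Replacing $T^2_b$ by $T^2_{b^*}$ lowers any fit by at most $\pi(b)-\pi(b^*)\le2^{-\nu-8}$. By (8) and (9), some subspace of dimension at most $2^a$ therefore has fit at least $2^{-\nu-7}$ together with the ranges of $T^2_{b^*}$ and $T^3_c$.

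Among the targets of this type with the same $(a,\nu,b^*)$, take one with the smallest $c$. Its subspace serves all of them. Shrink it by Lemma 1(b.) to dimension at most $\lceil2^{a-5\nu/4}\rceil$, and include it in $U^1_a$ and all later subspaces. The resulting fit is at least
$$2^{-9\nu/4-7}\ge\gamma\alpha^{9/4}\ge\gamma\alpha^{5/2}.$$
The dimension added at stage $a$ is at most
$$\sum_{0\le\nu\le1+4a/5}2^{\nu+9}\,(2^{a-5\nu/4}+1)\le\Gamma2^a .$$
Summing over the stages gives (4).

### Types with Two or Three Modes

Fix such a type $J$. For each of its targets, choose $q\le\tau_J$ in $N^J$ to maximize $2^{-\epsilon|q|}\Phi_W(q)$, and put $k=\tau_J-q$. Then $q$ is a peak of $W$, and by (8)
$$\Phi_W(q)\ge2^{-\epsilon|k|}\alpha/64 .$$

The vector $k$ cannot be large. Each cross-product matrix of $Z$ has trace one, so its eigenvalues after the first $2^{\tau_i}$ are at most $2^{-\tau_i}$. For $i\in J$, the eigenvalues of the $i$th cross-product matrix of $WZ$ obey the same bound. Hence $\Phi_W(q)\le2^{q_i-\tau_i}$ for every $i\in J$, and so $\Phi_W(q)\le2^{-|k|/3}$. Since $1/3-\epsilon>1/4$, we obtain
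$$|k|\le4\log_2(64/\alpha),\qquad 2^{\epsilon|k|}\le(64/\alpha)^{1/8}. \tag{10}$$
Define $\nu$ now by $2^{-\nu}\le\Phi_W(q)<2^{1-\nu}$. Then
$$2^{-\nu}\ge\gamma\,2^{-\epsilon|k|}\alpha\ge\gamma\alpha^{9/8}. \tag{11}$$

*Labels.* Extend $q$ to a vector $\bar q\in N^3$ by putting $\bar q_i=\tau_i$ for $i\notin J$. Call $(\bar q,\nu)$ the *label* of $\tau$. A label is *minimal* if no other label of this type has the same $\nu$ and a vector below $\bar q$.

Distinct minimal labels with the same $\nu$ are incomparable, so they differ in at least two coordinates. A minimal label is thus determined by $\nu$ and any two coordinates of $\bar q$. In particular it is determined by $(q,\nu)$.

For each $q$ that occurs, choose a target producing it for which $\Phi_W(q)$ is largest. The minimal labels with this $q$ have distinct values of $\nu$, so their numbers $2^{-\nu}$ sum to at most twice that largest value. Lemma 3 gives
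$$\sum_{\text{minimal labels}}2^{-\nu}\le\Gamma. \tag{12}$$

Apply Lemma 4 to each pair of modes in $J$. If $J$ has three elements, average the two numbers obtained for each mode. Every minimal label thereby receives *shares* $x_i\in(0,1]$, for $i\in J$, with
$$x_ix_{i'}\ge\gamma2^{-\nu}\quad(i\ne i'), \tag{13}$$
and the shares $x_i$ of the minimal labels with a given $q_i$ sum to at most one.

*Requests.* A *request* is a minimal label $(\bar q,\nu)$ together with a vector $k\in N^J$. For each minimal label, fix subspaces with fit at least $2^{-\nu}$, as supplied by (9). For a request, put
$$\theta_i=x_i\,2^{k_i/2-\epsilon|k|}\qquad(i\in J),$$
and shrink the subspaces of the modes $i\in J$ in turn to dimensions at most $\lceil\theta_i2^{q_i}\rceil$. By Lemma 1(b.) the remaining fit is at least
$$2^{-\nu}\prod_{i\in J}\min(1,\theta_i). \tag{14}$$

To each target $\tau$ we assign the request made of its own $k$ and a minimal label that lies at or below its own label and has the same $\nu$. This request satisfies $q_i+k_i\le\tau_i$ for $i\in J$, and $\bar q_i\le\tau_i$ for $i\notin J$. For $i\in J$, let $U^i_a$ be the sum of the mode $i$ subspaces of the requests assigned to targets with $\tau_i\le a$. A mode outside $J$ is already provided for by Tucker's components.

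*The fit.* Suppose that $J$ has three elements and that all $\theta_i\le1$. By (13), $x_1x_2x_3\ge\gamma2^{-3\nu/2}$. By (11), expression (14) is then at least
$$\gamma\,2^{-5\nu/2}\,2^{(1/2-3\epsilon)|k|}\ge\gamma\alpha^{5/2}\,2^{(1/2-11\epsilon/2)|k|}\ge\gamma\alpha^{5/2}.$$

In all other cases there are two modes in $J$ outside which every factor of the product in (14) equals one. Each of these two factors is at least $x_i2^{-\epsilon|k|}$. By (13), (11), and (10), expression (14) is at least
$$\gamma\,2^{-2\nu}\,2^{-2\epsilon|k|}\ge\gamma\alpha^2\,2^{-4\epsilon|k|}\ge\gamma\alpha^{5/2}.$$

*The dimensions.* The distinct requests contributing to $U^i_a$ have $q_i\le a-k_i$. Their numbers $\theta_i2^{q_i}$ therefore sum to at most
$$\sum_{k\in N^J}2^{k_i/2-\epsilon|k|}\sum_{0\le b\le a-k_i}2^b\;\le\;2^{a+1}\sum_{k\in N^J}2^{-\epsilon|k|}\;\le\;\Gamma2^a .$$

Rounding up adds at most one for each request. By (7), the targets concerned have $\alpha\ge2^{-4a/5}$. By (10) and (11), their requests have $|k|\le\Gamma(a+1)$ and $2^{-\nu}\ge\gamma2^{-9a/10}$. By (12), the number of such requests is at most
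$$\Gamma(a+1)^3\,2^{9a/10}\le\Gamma2^a.$$
Thus (4) holds, and Proposition 1 is proved.

## 7. A Schedule for the Logarithmic Bound

**Proposition 2.** There is an absolute constant $B$ such that some schedule has fit at least $\gamma L^{-6}\alpha_\tau$ at every target with $2^{\min_i\tau_i}\ge BL^3$.

Here we use least squares solutions on a coarse grid, and release their components gradually.

We need one fact about random subspaces. Let $P$ project on a uniformly distributed $k$-dimensional subspace of $R^r$, where $k<r$. For a fixed unit vector $w$, the probability that $\|Pw\|^2\le k/(4r)$ is at most $\exp(-0.3k)$ [Dasgupta & Gupta, 2003, Lemma 2.2]. Apply this to the eigenvectors of a positive semidefinite matrix $S$. By Markov's inequality, the eigenvectors with such short projections carry more than half of the trace with probability at most $2\exp(-0.3k)$. Therefore
$$\Pr\{\operatorname{tr}PS<(k/8r)\operatorname{tr}S\}\le2\exp(-0.3k). \tag{15}$$

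Put $\Delta=\lceil2\log_2L\rceil$, so that $L^2\le2^\Delta<2L^2$. Since $L^2\ge\log d$, at most $\Gamma L$ multiples of $\Delta$ lie between $0$ and $\log_2d$. A *grid point* is a target $q$ whose coordinates are multiples of $\Delta$. For each grid point take optimal subspaces, and choose in them three independent, uniformly distributed, ordered orthonormal bases.

Let $\tau$ satisfy the condition of Proposition 2, and round it down to a grid point $q$. Put $k_i=2^{\tau_i-\Delta}$. For $B\ge2$ these are integers, and $BL/2\le k_i\le2^{q_i}$. Keep the first $k_i$ vectors of the $i$th basis of $q$, or all of them if there are fewer. Apply (15) to the three modes in turn. Except with probability at most $6\exp(-0.15BL)$, the fit of the retained vectors is at least
$$8^{-3}\,\alpha_q\prod_i k_i2^{-q_i}=8^{-3}\,2^{-3\Delta}\,2^{|\tau|-|q|}\,\alpha_q\ge\gamma L^{-6}\alpha_\tau .$$
The last step uses Lemma 1(c.).

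At most $\Delta^3$ targets round down to $q$. For a sufficiently large absolute $B$ we have $6\Delta^3\exp(-0.15BL)<1$. The bases of each grid point can therefore be fixed so that they serve all of its targets.

At stage $a$ of mode $i$, add the first $\lfloor2^{a-\Delta}\rfloor$ basis vectors of every grid point with $q_i\le a<q_i+\Delta$. There are at most $\Gamma L^2$ such points, so at most $\Gamma2^a$ vectors are added. Summing over the stages gives (4), and proves Proposition 2.

## 8. From Schedules to Nested Components

We can now prove Theorem 1. Combine the schedules of Propositions 1 and 2, and add the vectors $g$, $h$, and $e$ of Lemma 2 at stage zero. At stage $a$, also add the first $2^a$ left and right singular vectors of $Z(g)$ to the second and third modes. Do the corresponding thing for $h$ and $e$. The result is a schedule with $\dim U^i_a\le K2^a$ for an absolute integer $K$.

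Choose $G$ with first column $g$, such that each $U^1_a$ is spanned by an initial set of columns. Choose $H$ and $E$ likewise. Fix $(s,t,u)$, and put
$$\alpha=\hat p(s,t,u),\qquad \mu=\min(s,t,u).$$

We first show that in all cases
$$p(s,t,u)\ge\gamma\,(\alpha/\mu)\max\{(\alpha/\mu)^{1/10},(\log d)^{-2}\}. \tag{16}$$
By symmetry let $\mu=s$, and put $v=\min(t,u)$. Lemma 1(c.) gives $A_v\ge\alpha/\mu$. If $v\ge K$, choose $a$ with $K2^a\le v<K2^{a+1}$. Then
$$p(s,t,u)\ge\kappa_{2^a}(g)\ge\kappa_v(g)/(2K),$$
and (5) applies. If $v<K$, then (6) gives $p(s,t,u)\ge A_1/64\ge A_v/(64K)$. This proves (16).

Let $B_1$ be a sufficiently large absolute constant. If $\mu\le B_1\alpha^{-5/4}$, then (16) yields (2), because $(9/4)(11/10)<5/2$. If $\mu\le B_1L^3$, then (16) yields (3), because $(\log d)^2\le\Gamma L^3$.

If $\mu$ exceeds either threshold, then $\mu\ge K$. Define $\tau$ by $K2^{\tau_1}\le s<K2^{\tau_1+1}$, and similarly for $t$ and $u$. Then $p(s,t,u)$ is at least the fit of the schedule at $\tau$. Moreover
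$$\alpha_\tau\ge\alpha/(2K)^3\quad\text{and}\quad2^{\min_i\tau_i}>\mu/(2K).$$
For large enough $B_1$, it follows that Proposition 1 applies when $\mu>B_1\alpha^{-5/4}$, and that Proposition 2 applies when $\mu>B_1L^3$. This gives (2) and (3) in the remaining cases.

## 9. Two Examples

### The Data

We use matrices with random signs. For these the fit depends essentially only on how much weight the subspaces give to each index.

**Lemma 5.** Let $d\ge2$, and let $0\le\sigma_{ijk}\le\sigma$ for $i,j,k\le d$. Signs can be chosen such that $Z=(\pm\sigma_{ijk})$ satisfies, for all orthogonal projectors $P$, $Q$, and $R$,
$$\|(P\otimes Q\otimes R)Z\|^2\le2\sum_{i,j,k}\sigma_{ijk}^2P_{ii}Q_{jj}R_{kk}+\Gamma\sigma^2d^2\log d .$$

Take positive integers $D$ and $\lambda$, and a finite set $\mathcal Q\subset N^3$. For each $q\in\mathcal Q$ form a block of size $D\lambda^{q_1}\times D\lambda^{q_2}\times D\lambda^{q_3}$ with elements $\pm\sigma_q$. Different blocks occupy disjoint indices in every mode of a $d\times d\times d$ matrix. All other elements are zero, and the signs are those of Lemma 5.

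For $\tau\in\mathcal Q$, let $p_\tau$ and $\hat p_\tau$ refer to numbers of components equal to the sizes of block $\tau$. Keeping just this block shows that
$$\hat p_\tau\ge w_\tau:=\sigma_\tau^2D^3\lambda^{|\tau|}.$$

Now take any nested solution, and consider the projector on the first $D\lambda^a$ components of mode $i$. Let $x_i(q,a)$ be the sum of its diagonal elements over the indices of block $q$, divided by $D\lambda^a$. Then
$$\sum_qx_i(q,a)\le1,\qquad0\le x_i(q,a)\le\min(1,\lambda^{q_i-a}). \tag{17}$$
With $\sigma=\max_q\sigma_q$, Lemma 5 gives
$$p_\tau\le2w_\tau\sum_q\frac{\sigma_q^2}{\sigma_\tau^2}\prod_{i=1}^3x_i(q,\tau_i)+\Gamma\sigma^2d^2\log d. \tag{18}$$

### Blocks of Equal Weight

To prove Theorem 2(a.), let $M\ge0$ be the largest integer for which $T=(M+1)(M+2)/2\le1/\alpha$. Then $T\ge1/(3\alpha)$. Let $\mathcal Q$ consist of the $T$ vectors with $|q|=M$, and put
$$\lambda=T^3,\qquad\sigma_q^2=1/(TD^3\lambda^M),\qquad d=TD\lambda^M .$$
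Thus $\|Z\|=1$, and $\hat p_\tau\ge w_\tau=1/T\ge\alpha$ for all $\tau\in\mathcal Q$.

If $q\ne\tau$, then $q_i<\tau_i$ for some $i$. By (17), these terms contribute at most $T/\lambda=T^{-2}$ to the sum in (18).

By (17) we also have $\sum_\tau\sum_ix_i(\tau,\tau_i)\le3(M+1)$. The inequality of the arithmetic and geometric means then gives a $\tau$ with
$$\prod_ix_i(\tau,\tau_i)\le\big((M+1)/T\big)^3\le(2/T)^{3/2}.$$

The last term of (18) does not depend on the nested solution, and it tends to zero as $D\to\infty$. For large $D$ we conclude that $p_\tau\le\Gamma T^{-5/2}\le\Gamma\alpha^{5/2}$.

### Blocks of Decreasing Density

To prove Theorem 2(b.) we may assume that $d$ is large, since bounded $d$ is covered by the choice of $\Gamma$. We may also disregard the normalization of $Z$, which does not affect $p/\hat p$.

Let $M$ be the largest integer with $M^{24M}\le d$, so that $M\ge\gamma L$. Put
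$$\mathcal Q=\{0,\ldots,M-1\}^3,\qquad\lambda=M^6,\qquad D=\lambda^{3M},\qquad\sigma_q^2=8^{-|q|}.$$
The blocks require at most $M^3D\lambda^{M-1}\le d$ indices in each mode. We have $w_\tau\ge D^3=M^{54M}$, whereas $d^2\log d\le M^{48M+\Gamma}$. The last term of (18) is therefore at most $M^{-6}w_\tau$.

By (17), the term for $q$ in the sum in (18) is at most $\prod_i\rho(q_i-\tau_i)$, where
$$\rho(k)=8^{-k}\ \ (k\ge0),\qquad\rho(k)=(8/\lambda)^{-k}\ \ (k<0).$$
The terms in which some $q_i<\tau_i$ thus sum to at most $\Gamma/\lambda=\Gamma M^{-6}$.

Let $S_\tau$ be the sum of the remaining terms. Subadditivity of the cube root and the inequality of the means give
$$S_\tau^{1/3}\le\frac13\sum_{q\ge\tau}2^{-|q-\tau|}\sum_ix_i(q,\tau_i).$$
For fixed $i$, $q$, and $\tau_i$, the sum of $2^{-|q-\tau|}$ over the other two coordinates of $\tau\le q$ is at most four. Hence (17) gives $\sum_\tau S_\tau^{1/3}\le4M$. One of the $M^3$ vectors $\tau$ therefore has $S_\tau\le64M^{-6}$. For this $\tau$,
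$$p_\tau\le\Gamma M^{-6}w_\tau\le\Gamma L^{-6}\hat p_\tau .$$

## 10. Final Remarks

The examples use only one property of a nested solution: the subspace of a mode does not depend on the numbers of components in the other modes. Up to constants, the worst-case price is therefore entirely due to the dependence between modes that Kroonenberg & de Leeuw pointed out.

When the three numbers grow together, the price is a constant. If the optimal subspaces for the targets $(a,a,a)$ are added to the schedule of Section 8, the nested solution also satisfies $p(s,s,s)\ge\gamma\hat p(s,s,s)$.

The solution of Theorem 1 need not retain the guarantee of Tucker's method for the residual. In fact (3) cannot be combined with such a guarantee. Let $\eta=M^{-1/2}$ with $M\ge2$, and take the two horizontal planes $\eta I_M\oplus0$ and $0_M\oplus\eta^{1/2}$. Write the first component of the first mode as $(\cos\phi,\sin\phi)$. At $(1,M+1,M+1)$ the residual is at least $\sin^2\phi$, and its minimum is $\eta$. At $(1,1,1)$ the fit is at most $\max(\eta^2,\eta\sin^2\phi)$, and its maximum is $\eta$. The two factors by which a nested solution misses these optima thus have product at least $M^{1/2}$.

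Theorem 1 does not provide a practical algorithm. Its construction uses globally optimal solutions, which are NP-hard to compute already for one component per mode [Hillar & Lim, 2013], and the constants in our proof are poor. We have shown that (2) and (3) are each sharp separately. We have not determined the best bound as a joint function of $\alpha$ and $d$, nor the exponents for more than three modes.

## Appendix

### Proof of Lemma 1

If $P_i$ projects on the row space of $A_i$, then $A_i=A_iP_i$. A Kronecker product of contractions is a contraction, which gives both statements of (a.).

An orthonormal basis of the subspace in (b.) splits the fit into at most $s$ nonnegative terms. We keep the $\lceil\xi\rceil$ largest.

The first statement of (c.) follows from (b.). For the second, fix the single component $g$ of the first mode. The best fit is then the sum of the $\min(t,u)$ largest squared singular values of $Z(g)$.

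### Proof of Lemma 2

We have $0<A_1\le A_v\le\min(1,dA_1)$. For each interval $(2^{-\nu-1},2^{-\nu}]$ that contains some $A_v$, select the smallest such $v$. At most $\log_2d+2$ values are selected. Every $v$ has a selected $v^*\le v$ with $A_{v^*}\ge A_v/2$, so it suffices to prove (5) for the selected values.

For a matrix $Y$, let $w(Y)$ be the vector with elements $\operatorname{tr}Z_i'Y$. Then $\kappa_v(g)$ is the maximum of $(g'w(Y))^2$ over matrices $Y$ of norm one and rank at most $v$. Hence there is a vector $w_v$ with $\|w_v\|^2=A_v$ and $\kappa_v(g)\ge(g'w_v)^2$ for all $g$.

Give each selected $w_v$ the weight
$$\omega_v=\gamma\max\{A_v^{1/20},1/\log d\}.$$
For small enough $\gamma$ these weights sum to at most $1/2$. The plank theorem then yields (5), and it leaves room for one further vector with weight $1/2$. The same holds in the other modes.

Write $Z(g,h,e)=h'Z(g)e$, and let $\hat g,\hat h,\hat e$ attain $\hat p(1,1,1)$. As the further vector use $Z(\cdot,\hat h,\hat e)$ when choosing $g$, then $Z(g,\cdot,\hat e)$ when choosing $h$, and finally $Z(g,h,\cdot)$ when choosing $e$. Each replacement retains at least half of the absolute value of the trilinear form. This gives (6).

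### Proof of Lemma 3

We follow the usual proof of Bessel's inequality for nearly orthogonal vectors. Write $f_q=\Phi_{W_q}(q)$, let $\Pi_q$ attain this value, and put $Y_q=W_q\Pi_qW_qZ$. Then $\langle Z,Y_q\rangle=f_q$.

For two points $q$ and $q^*$, let $r$ be their coordinatewise minimum. We have
$$\langle Y_q,Y_{q^*}\rangle=\langle W_qZ,\,AW_{q^*}Z\rangle,\qquad A=\Pi_qW_qW_{q^*}\Pi_{q^*}.$$
The matrix $A$ is a Kronecker product of contractions, and its $i$th factor has rank at most $2^{r_i}$ for $i\in J$. Projecting on the column and row spaces of these factors, we can write $A=\Pi A\Pi^*$ with masks $\Pi$ and $\Pi^*$ that are admissible for $r$. Both points are peaks, and $|q-r|+|q^*-r|=|q-q^*|$. Therefore
$$|\langle Y_q,Y_{q^*}\rangle|\le\{\Phi_{W_q}(r)\,\Phi_{W_{q^*}}(r)\}^{1/2}\le2^{-\epsilon|q-q^*|/2}\,(f_q+f_{q^*})/2 .$$

The sum of $2^{-\epsilon|k|/2}$ over all integer vectors $k$ with at most three coordinates is bounded. With $F=\sum f_q$ it follows that $\|\sum Y_q\|^2\le\Gamma F$. Finally
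$$F=\Big\langle Z,\sum Y_q\Big\rangle\le(\Gamma F)^{1/2},$$
so that $F\le\Gamma$.

### Proof of Lemma 4

We use the converse of Schur's test. Let $X_{ab}$ be the sum of $2^{-\nu/2}$ over the triples with given $a$ and $b$. Their values of $\nu$ are distinct, so $X_{ab}$ is at most $(1-2^{-1/2})^{-1}$ times its largest term. Hence $\sum X_{ab}^2<12V$.

Increase all elements of $X$ slightly, so that they become positive and this inequality persists. By the Perron–Frobenius theorem there are positive vectors $\phi$ and $\psi$ with $X\psi=\beta\phi$ and $X'\phi=\beta\psi$, where $\beta^2\le12V$. Put
$$x=\frac{2^{-\nu/2}\psi_b}{\beta\phi_a},\qquad y=\frac{2^{-\nu/2}\phi_a}{\beta\psi_b}.$$
The required sums are at most one, and $xy=2^{-\nu}/\beta^2$.

### Proof of Lemma 5

Choose the signs independently and uniformly. For a fixed mask $\Pi=P\otimes Q\otimes R$, the mean of $\|\Pi Z\|^2$ is
$$\mu(\Pi)^2=\sum\sigma_{ijk}^2P_{ii}Q_{jj}R_{kk}.$$
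As a function of the signs, $\|\Pi Z\|$ is convex and has Lipschitz constant $\sigma$. Such a function exceeds its mean by more than $y$ with probability at most $\exp(-y^2/8\sigma^2)$ [Boucheron, Lugosi & Massart, 2013, Theorem 6.10]. Its mean is at most $\mu(\Pi)$.

By comparison of volumes, there is a set of at most $(1+2d^2)^{d^2}$ orthogonal projectors that comes within $d^{-2}$ of every orthogonal projector in spectral norm. Take $y=\Gamma\sigma d(\log d)^{1/2}$. A union bound gives signs for which $\|\Pi Z\|\le\mu(\Pi)+y$ for all masks formed from this set.

An arbitrary mask is within $3d^{-2}$ of such a mask in spectral norm. Since $\|Z\|\le\sigma d^{3/2}$ for all signs, passing from one to the other changes each of $\|\Pi Z\|$ and $\mu(\Pi)$ by at most $3\sigma$. Thus $\|\Pi Z\|\le\mu(\Pi)+y+6\sigma$ for all masks. Squaring proves the lemma.
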